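# Fixed Representations under Non-Gaussian Design: Sharp Bounds on the Number of Crossovers

Claude

*Autonomous unpublished manuscript*

## Abstract

A least-squares head on a fixed representation uses $r$ of $d$ available features. Sudjianto and Burakov show that under Gaussian design it has lower risk than the full model exactly below one sample size $n_*$. We determine how far this single crossover extends when the linear model and the Gaussian noise are kept and the design is arbitrary. For expected risk, every finite set of admissible sample sizes can be the set on which compression is better, already for $d=2$. Because rare samples cause this behavior, we also count reversals in which the better model wins by a factor of two with probability at least $2/3$. With one discarded feature there is at most one reversal. In general, the crossover at $n_*$ can split into order $\sqrt d$ reversals within a factor of two of $n_*$, with the covariance, coefficients and noise unchanged, and no design has more. If the noise level is also free and at least two features are discarded, the largest number of reversals up to sample size $N$ has order $\log N$ for fixed $d$. In a sufficiently short relative window the largest number has order $d$.

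## 1. Introduction

A fixed representation discards part of the signal and leaves fewer coefficients to estimate. The first effect persists as the sample grows and the second fades. This suggests that the compressed model is better on small samples, that the full model is better on large ones and that one sample size separates the two regimes.

Sudjianto and Burakov [1, Cor. 4.2] make this exact in their Gaussian surrogate for a frozen backbone. With noise variance $\sigma^2$ and representation loss $B$, compression has lower expected risk if and only if the sample size is below
$$
n_*=d+1+\frac{\sigma^2(d-r)}{B}.\tag{1}
$$
Their simulations with uniform and multivariate-$t$ designs change the risks by moderate factors, and their application tests the direction of the Gaussian predictions on non-Gaussian data. We ask whether the existence of a threshold, as opposed to its value, is independent of the design.

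The comparison of a restricted and a full regression on a fixed design is classical [2]. Loog, Viering and Mey [3] show that the expected risk of an empirical risk minimizer can increase with the sample size. Chen et al. [4] prescribe the ascents and descents of the expected risk as features are added to a sample of fixed size. Recent analyses locate the boundary at which a smaller representation or a structural restriction stops paying in particular models [5, 6]. We know of no earlier result that gives the possible number of crossovers over all designs.

Section 2 defines the risks and records the cases with a single crossover. Section 3 characterizes the sample sizes at which compression can be better in expectation (Theorem 3.1). Section 4 contains the main result: a construction with order $\sqrt d$ reversals near $n_*$ (Theorem 4.2) and a matching bound for every design (Theorem 4.4 and Corollary 4.5). Section 5 removes the restriction to sample sizes near $n_*$ and again gives bounds of matching order.

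## 2. Risks and reversals

### 2.1 Conditional risks

Let $Y_i=X_i^\top\beta+\varepsilon_i$, where the $X_i\in\mathbb R^d$ are independent and identically distributed and the errors are independent $N(0,\sigma^2)$, independent of the $X_i$. A linear change of coordinates reduces the setting of [1] to the following one. The covariance is $I_d$, the representation $Z$ consists of the first $r$ coordinates, $1\le r<d$, and the discarded part of $\beta$ is $b=(\sqrt B,0,\dots,0)^\top$ with $B>0$.

A *design* is a law for $X$ with a density, mean zero and covariance $I_d$. We write $\mathbf e_j$ for the coordinate vectors and $W_i=\sqrt B\,X_{i,r+1}$ for the discarded signal.

For $n\ge d$ put $S=\sum_{i\le n}X_iX_i^\top$ and $S_Z=\sum_{i\le n}Z_iZ_i^\top$. Averaged over the errors and a test input, the excess risks of the full and compressed least-squares fits are
$$
R_O=\sigma^2\operatorname{tr}S^{-1},\qquad
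R_A=B+\|F\|^2+\sigma^2\operatorname{tr}S_Z^{-1},\qquad
F=S_Z^{-1}\sum_{i\le n}Z_iW_i .\tag{2}
$$
The risks in [1] are their expectations.

A model *wins at $n$* if, with probability at least $2/3$, its risk (2) is at most half that of the other model. A set of sample sizes contains $k$ *reversals* if it contains $n_0<\dots<n_k$ at which the two models win alternately.

### 2.2 Comparisons with a single crossover

Regress the discarded coordinates on $Z$ in the sample. Let $\Theta$ be the coefficient matrix and $Q$ the residual Gram matrix. Then $F=\Theta b$, and block inversion gives
$$
\begin{aligned}
\operatorname{tr}S^{-1}&=\operatorname{tr}S_Z^{-1}+\operatorname{tr}\{(I+\Theta^\top\Theta)Q^{-1}\},\\
R_A-R_O&=\operatorname{tr}\{(I+\Theta^\top\Theta)(bb^\top-\sigma^2Q^{-1})\}.
\end{aligned}\tag{3}
$$
The next proposition applies the fixed-design criterion of [2] along a growing sample.

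**Proposition 2.1.** *For every design, $\Pr(R_A\ge R_O)\le nB/\sigma^2$. If $d=r+1$, there is at most one reversal.*

*Proof.* If $b^\top Qb<\sigma^2$, then $bb^\top\prec\sigma^2Q^{-1}$ and $R_A<R_O$. Since $b^\top Qb\le\sum_iW_i^2$, Markov's inequality gives the first claim. For $d=r+1$, (3) shows that $R_A<R_O$ exactly when $Q<\sigma^2/B$. A residual sum of squares cannot decrease when an observation is added, so $\Pr(R_A<R_O)$ is nonincreasing in $n$. ∎

The teacher crossover of [1, Prop. 3.2] is also unique for every design. A student trained on all features with teacher noise variance $\tau^2<\sigma^2$ is better exactly when $(\sigma^2-\tau^2)\operatorname{tr}S^{-1}$ exceeds the squared teacher bias, and $\operatorname{tr}S^{-1}$ is nonincreasing in $n$.

## 3. Expected risk

If $\mathbb ER_O$ is finite for some $n$, it tends to zero by dominated convergence, whereas $R_A\ge B$. Compression is then better in expectation at only finitely many sample sizes. There is no other restriction.

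**Theorem 3.1 (Arbitrary sets of sample sizes).** *Let $d=2$ and $r=1$. Fix $B,\sigma,\epsilon>0$ and a finite set $\mathcal S\subset\{4,5,\dots\}$. There is a design, a finite mixture of centered Gaussian laws with weight at least $1-\epsilon$ on $N(0,I_2)$, such that $\mathbb ER_A<\mathbb ER_O<\infty$ for $n\in\mathcal S$ and $\mathbb ER_O<\mathbb ER_A<\infty$ for every other $n\ge4$.*

*Proof.* By (3), the difference of the expected risks is
$$
\Delta(n)=\mathbb E\big[(1+\Theta^2)(B-\sigma^2/Q)\big].
$$
Take an integer $N\ge4$ exceeding $n_*$ and all elements of $\mathcal S$. Choose $v_+\ge2$ and $0<v_-\le1/v_+$ with $BNv_-<\sigma^2<Bv_+$. Every mixture component will have a nonsingular diagonal covariance whose second entry lies in $[v_-,v_+]$.

Let $\mathbb E'$ denote expectation given the component labels and the first coordinates. Conditionally, $\Theta$ is centered normal with variance at most $v_+/S_Z$, and $Q$ is stochastically at least $v_-\chi^2_{n-1}$. Hölder's inequality with exponents $5$ and $5/4$ gives
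$$
\mathbb E'\big[(1+\Theta^2)/Q\big]\le\frac{C}{nv_-}\,\mathbb E'(1+\Theta^2),\qquad n\ge4,\tag{4}
$$
with $C$ absolute. Both expected risks are therefore finite. Moreover, $\Delta(n)>0$ for all such mixtures when $n>C\sigma^2/(Bv_-)$, so only a fixed finite range of $n$ needs attention.

Start from $N(0,I_2)$, for which the signs are correct for $n>N$. We correct the sizes $m=N,N-1,\dots,4$ in turn. Put $v=v_-$ if $m\in\mathcal S$ and $v=v_+$ otherwise, and let $\alpha=p^{m+1/2}$ for a small $p>0$. Give the current design weight $1-(1+v_+)p$ and add two components:

- a *thin* component with weight $p$ and covariance $\operatorname{diag}(\alpha,v)$;
- a component with weight $v_+p$ and covariance $v_+^{-1}\operatorname{diag}(1+v_+-\alpha,\ 1+v_+-v)$.

The covariance remains $I_2$. Fix $n\ge m$, let $p\to0$ and split $\Delta(n)$ according to the labels. By (4), the conditional expectation given the labels is $O(1+\mathbb E[S_Z^{-1}\mid\text{labels}])$.

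Samples drawn wholly from the current design contribute its value of $\Delta(n)$ plus $o(1)$. Other samples with at least three observations outside the thin component contribute $O(p)$.

Samples with one or two observations outside the thin component have probability $O(p^{n-2})$. For them $S_Z\ge cG^2+\alpha\chi^2_{n-1}$, where $c>0$ is fixed and $G$ is an independent standard normal variable. Integration over $G$ gives $\mathbb ES_Z^{-1}=O(\alpha^{-1/2})$. These samples contribute $O(p^{n-m/2-9/4})$, which is $o(1)$ for $n>m$ and $O(p^{-1/4})$ for $n=m$.

When all observations are thin, $\Theta$ and $Q$ are independent, and the contribution is
$$
p^n\Big(1+\frac{v}{\alpha(n-2)}\Big)\Big(B-\frac{\sigma^2}{v(n-3)}\Big).
$$
This tends to zero for $n>m$. For $n=m$ it has order $p^{-1/2}$ and the required sign. A sufficiently small $p$ therefore corrects size $m$ and preserves all larger sizes. The finitely many added weights can be made to sum to less than $\epsilon$. ∎

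The inductive use of mixture components is in the spirit of [3, 4]. By Proposition 2.1 these designs have at most one reversal, so the pattern is visible only in the expectation. The remaining constructions act on most training samples.

## 4. Reversals near the Gaussian threshold

### 4.1 Construction

For fixed $B$ and $\sigma$, the expressions (2) are continuous functions of an invertible matrix $S$. They can therefore be evaluated on samples from a law that is not yet a design.

**Lemma 4.1 (Completion to a design).** *Let $V\in\mathbb R^d$ satisfy $\mathbb EVV^\top\preceq I/2$. At each of finitely many sample sizes, prescribe one of the inequalities $R_O>MR_A$ and $R_A>MR_O$. Suppose that for samples of $V$, at each size, $S$ is invertible and the inequality holds with probability greater than $1-\delta$. Then the same is true for some design.*

*Proof.* With probability $1-p$ let $X=\pm V+\sqrt p\,G$, with an independent fair sign and $G\sim N(0,I_d)$. Otherwise draw $X$ from the centered Gaussian law with covariance $p^{-1}\{I-(1-p)(\mathbb EVV^\top+pI)\}$. For small $p$ this is a design. As $p\to0$, its Gram matrices converge in law to those of $V$. The prescribed conditions define open sets, so the portmanteau theorem applies. ∎

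**Theorem 4.2 (Splitting of the threshold).** *For every $M\ge2$ and $\delta\in(0,1/3]$ there is $c>0$ with the following property. Let $d,r,B,\sigma$ satisfy $r\le cd$ and $n_*\ge8d$, and put $k=\lfloor c\sqrt r\rfloor$. There are sample sizes $n_1<\dots<n_k$ in $[n_*/2,n_*]$ on which the winners can be prescribed arbitrarily: for some design, at each $n_j$, the prescribed model has risk smaller by a factor $M$ with probability at least $1-\delta$.*

The observations will have widely separated magnitudes. Least squares nearly interpolates the largest ones, and its risk is governed by the level that contains the $r$th largest. That level changes whenever $n$ grows by a fraction of order $r^{-1/2}$. We place discarded signal on selected levels.

*Proof.* **Constants.** Choose $\Gamma\ge40$ and $\Lambda$ with $800/\Gamma^2+96/\Lambda<\delta/2$. Define $u,w>0$ by
$$
u^{-2}=2M\Lambda^2,\qquad w^2=8M\Lambda^2\sigma^2/u^2 .
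$$
We take $c$ small in terms of $\Gamma$, $\Lambda$ and $M$. We may assume $k\ge1$, so that $r\ge c^{-2}$ and $d\ge c^{-3}$. Put $N=n_*/2$ and $\gamma=\Gamma/\sqrt r$. Then $(k+1)\gamma\le1$ and $N\gamma\ge1$. Let
$$
n_j=\lfloor N(1+j\gamma)\rfloor,\qquad
\pi_j=\frac{r}{N\{1+(j-\frac12)\gamma\}}\quad(1\le j\le k+1),\qquad \pi_{k+2}=0 .
$$
Set $w_j=w$ if the full model is prescribed at $n_j$ and $w_j=0$ otherwise, with $w_{k+1}=0$. For a large $L$ let $\ell_j=L^{j-k-2}$.

**The law of $V$.** Divide the coordinates into blocks of sizes $r$, $1$, $r$ and $d-2r-1$. In the table, $G$ and $G'$ are independent standard normal vectors of the appropriate dimensions and $1\le j\le k+1$.

| Type | Value of $V$ | Probability |
|---|---|---|
| Retained, level $j$ | $(\ell_jG,\ w_jG'/\sqrt B,\ 0,\ 0)$ | $\pi_j-\pi_{j+1}$ |
| Discarded, level $j$ | $(0,\ 0,\ u\ell_jG,\ 0)$ | $\pi_j-\pi_{j+1}$ |
| Signal | $(0,\ 1,\ 0,\ 0)$ | $1/8$ |
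| Background | $(0,\ 0,\ 0,\ G)$ | $1/2$ |

The remaining probability is placed at zero. By (1), $NB\ge\sigma^2(d-r)/2$, so
$$
\frac{\pi_1w^2}{B}\le\frac{2rw^2}{\sigma^2(d-r)}\le\frac14
$$
for small $c$. Hence $\mathbb EVV^\top\preceq I/2$ for $L\ge2$.

**Counts.** Fix $j\le k$ and $n=n_j$. Let $r-s$ be the number of retained-type observations at levels above $j$, and let $r+v$ be the number at levels $j$ and above. These counts are binomial with means $n\pi_{j+1}$ and $n\pi_j$. Thus $s$ and $v$ have means in $[\Gamma\sqrt r/4-1,\ \Gamma\sqrt r/2+1]$ and variances at most $2r$. By Chebyshev's inequality,
$$
\Gamma\sqrt r/8\le s,v\le\Gamma\sqrt r\tag{5}
$$
holds, together with its analogue for the discarded type, outside an event of probability $800/\Gamma^2$. Outside a further event of probability $36/n<\delta/2$, there are at least $n/16$ signal observations and at least $n/4\ge d$ background observations. Condition on types satisfying these bounds. Then $S$ is almost surely invertible.

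**The limit $L\to\infty$.** Let $H_l=\sum G_iG_i^\top$, summed over retained-type observations at level $l$. Then
$$
\ell_j^{-2}S_Z=\sum_lL^{2(l-j)}H_l .
$$
Let $\Pi$ project onto the kernel of $\sum_{l>j}H_l$, which has dimension $s$. The terms with $l>j$ diverge on the orthogonal complement of this kernel, and those with $l<j$ vanish. Block inversion gives
$$
\ell_j^2S_Z^{-1}\to\mathcal W^{+},\qquad \mathcal W=\Pi H_j\Pi,
$$
where $+$ denotes the pseudoinverse. On the range of $\Pi$, the matrix $\mathcal W$ is standard Wishart with $s+v$ degrees of freedom. Put $t=\operatorname{tr}\mathcal W^+$.

Write $F=\sum_ia_iW_i$ with $a_i=S_Z^{-1}Z_i$, so that $\sum_i\|a_i\|^2=\operatorname{tr}S_Z^{-1}$. For retained-type observations at level $j$, we have $\ell_ja_i\to\mathcal W^+G_i$. The squared norms of these limits already sum to $t$, so $\ell_ja_i\to0$ for every other observation. Consequently
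$$
\ell_j^2\|F\|^2\to w_j^2q,\qquad q=\Big\|\sum_{\text{level }j}\mathcal W^+G_iG_i'\Big\|^2 .
$$
Given the $G_i$, the vector inside the norm is $N(0,\mathcal W^+)$. Hence $q$ has conditional mean $t$, and its unconditional law is that of a ratio $\chi^2_s/\chi^2_{v+1}$ of independent variables. By (5),
$$
\mathbb Eq=\frac{s}{v-1}\le16,\qquad \mathbb Eq^{-1}=\frac{v+1}{s-2}\le16 .
$$
Jensen's inequality gives the same bounds for $t$. The trace of the inverse of the third block of $S$, multiplied by $\ell_j^2$, tends likewise to $t'/u^2$, where $t'$ obeys the same bounds. Outside an event of probability $96/\Lambda$, all of $t,t',q$ lie in $[1/\Lambda,\Lambda]$.

**Comparison.** We have $\ell_j^2R_A\to w_j^2q+\sigma^2t$. If $w_j=0$, the third block alone gives
$$
\liminf_{L\to\infty}\frac{R_O}{R_A}\ge\frac{t'}{u^2t}\ge2M .
$$
Suppose $w_j=w$. By (3), coordinate $r+1$ adds $\sigma^2(1+\|F\|^2/B)/Q_{11}$ to $R_O$. The signal observations give $Q_{11}\ge n/16$, so $\sigma^2/(BQ_{11})\le32/(d-r)$. The background block does not depend on $L$. Therefore
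$$
\limsup_{L\to\infty}\frac{R_O}{R_A}\le\frac{\sigma^2(t+t'/u^2)}{w^2q}+\frac{32}{d-r}\le\frac1{2M}.
$$
For large $L$, each prescribed inequality holds with probability greater than $1-\delta$. Lemma 4.1 completes the proof. ∎

### 4.2 A bound for every design

The leverage of observation $i$ is $h_i=Z_i^\top S_Z^{-1}Z_i$. Leverages sum to $r$, so exchangeability gives $\mathbb Eh_n=r/n$. Mourtada [7] uses this identity to bound the expected risk of least squares. We need a corresponding variance bound.

**Lemma 4.3 (Conditional leverage).** *For every design and $n>r$, the variable $g=\mathbb E[h_n\mid X_1,\dots,X_{n-1}]$ satisfies $\operatorname{Var}g\le2r/n^2$.*

*Proof.* Let $x$ and $y$ be the leverages of $Z_n$ and $Z_{n+1}$ when each is added separately to the first $n-1$ observations. Let $x'$ and $y'$ be their leverages when both are added. Then $0\le x'\le x\le1$, $0\le y'\le y\le1$ and $\mathbb Eg^2=\mathbb Exy$. Put $m=n(n+1)$.

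First,
$$
\mathbb E(x-x')(y-y')\le\mathbb E(x-x')=r/m .
$$
Next, $y'$ is symmetric in the first $n$ observations, whose leverages in that sample sum to $r$. Thus $\mathbb Exy'=(r/n)\mathbb Ey'=r^2/m$, and likewise $\mathbb Ex'y=r^2/m$. Finally, the $n+1$ leverages of the enlarged sample have sum $r$ and sum of squares at most $r$, so $\mathbb Ex'y'\ge(r^2-r)/m$. The identity
$$
xy=(x-x')(y-y')+xy'+x'y-x'y'
$$
gives $\mathbb Eg^2\le(r^2+2r)/m$. Subtracting $(r/n)^2$ proves the claim. ∎

**Theorem 4.4 (Distance between reversals).** *For every design, if the full model wins at $m\ge d$ and the compressed model wins at $m'>m$, then*
$$
\sum_{n=m+1}^{m'}\frac{1+\sqrt r+2\sqrt{nB}/\sigma}{n-r}\ge\frac13 .\tag{6}
$$

The proof deletes observation $i$ with weight $1-h_i$. These are the weights of Wu's jackknife [8] and of reverse volume sampling [9]. Lemma 4.3 controls their difference from uniform deletion.

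*Proof.* Let $\varphi$ equal $1$ on $[0,1/\sqrt2]$, equal $0$ on $[\sqrt2,\infty)$ and be linear in between. Put $\Phi_n=\varphi(\sqrt{R_A/R_O})$ at sample size $n$. The hypotheses give $\mathbb E\Phi_{m'}-\mathbb E\Phi_m\ge1/3$.

By symmetry, $\mathbb Eh_n\Phi_n=(r/n)\mathbb E\Phi_n$. Also $\mathbb Eh_n\Phi_{n-1}=\mathbb Eg\Phi_{n-1}$. With a superscript $(i)$ denoting deletion of observation $i$, it follows that
$$
(n-r)(\mathbb E\Phi_n-\mathbb E\Phi_{n-1})
=\mathbb E\sum_{i=1}^n(1-h_i)(\Phi_n-\Phi_n^{(i)})-n\operatorname{Cov}(g,\Phi_{n-1}).\tag{7}
$$
The last term is at most $\sqrt r$ in absolute value, by Lemma 4.3 and $\operatorname{Var}\Phi_{n-1}\le1/4$.

Deletion increases $R_O$. Since $\varphi$ is nonincreasing, is $\sqrt2$-Lipschitz and vanishes beyond $\sqrt2$,
$$
\Phi_n-\Phi_n^{(i)}\le2\Big(\sqrt{R_A^{(i)}/R_A}-1\Big)_+ .
$$
Let $a_i=S_Z^{-1}Z_i$ and $e_i=W_i-Z_i^\top F$. By the Sherman–Morrison formula, deletion changes $F$ by $-a_ie_i/(1-h_i)$ and increases $\operatorname{tr}S_Z^{-1}$ by $\|a_i\|^2/(1-h_i)$. The triangle inequality and concavity of the square root give
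$$
\sqrt{R_A^{(i)}}-\sqrt{R_A}\le\frac1{1-h_i}\Big(\frac{\sigma^2\|a_i\|^2}{2\sqrt{R_A}}+\|a_i\|\,|e_i|\Big).
$$
Since $\sigma^2\sum_i\|a_i\|^2\le R_A$, the Cauchy–Schwarz inequality bounds the sum in (7) by $1+2(\sum_ie_i^2)^{1/2}/\sigma$. Finally, $\mathbb E\sum_ie_i^2\le\mathbb E\sum_iW_i^2=nB$. Dividing (7) by $n-r$ and summing over $n$ proves (6). ∎

**Corollary 4.5 (Number of reversals near $n_*$).** *Suppose $n_*\ge8d$. Every design has $O(\sqrt d)$ reversals in $[n_*/2,2n_*]$ and $O(\sqrt d\log d)$ reversals in $[d,2n_*]$, with absolute constants. The order $\sqrt d$ is attained when $r$ is a sufficiently small fixed fraction of $d$.*

*Proof.* By (1), $B/\sigma^2\le2d/n_*$, so the numerators in (6) are at most $6\sqrt d$ for $n\le2n_*$. Across $[n_*/2,2n_*]$ the sum is at most $36\sqrt d$. Every second reversal is a return to the compressed model and uses at least $1/3$ of this sum.

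For the larger range, let $m\ge d$ be the first size at which the full model wins. Proposition 2.1 gives $m\ge n_*/(3d)$, and $m-r\ge m/d$. The sum from $m+1$ to $2n_*$ is therefore at most $6\sqrt d\log(6d^2)$. The last claim is Theorem 4.2 with alternating winners. ∎

## 5. Reversals at arbitrary noise levels

### 5.1 A bound that does not involve the noise

Inequality (6) weakens as $nB/\sigma^2$ grows. A second bound follows from the fact that $R_O-R_A$ has the sign of a polynomial in $S$. We use two published results, in which $P$ is a real polynomial of degree at most $D\ge1$ and $C\ge1$ is absolute.

**(A)** For a uniform point of $\{0,1\}^m$, flipping a uniformly chosen coordinate changes $\mathbf 1\{P>0\}$ with probability at most $C^Dm^{-1/(4D+6)}$. This is the average-sensitivity bound of Harsha, Klivans and Meka [10].

**(B)** Under the uniform law on $\{x\in\{0,1\}^m:\sum_ix_i=t\}$ with $m/3\le t\le2m/3$, one has $\|P\|_4\le C^D\|P\|_2$. This is the hypercontractive form of the logarithmic Sobolev inequality of Lee and Yau [11]; see [12].

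**Theorem 5.1 (Polynomial comparisons).** *There is an absolute $C'$ such that the following holds with $\epsilon_D=e^{-C'D^2}$. Let $\xi_1,\xi_2,\dots$ be independent, identically distributed random vectors, and let $P$ have degree at most $D$. If $\Pr\{P(\xi_1+\dots+\xi_n)>0\}$ is alternately at least $2/3$ and at most $1/3$ at sizes $n_0<\dots<n_k\le(1+\epsilon_D)n_0$, then $k\le4D$.*

The proof combines the blocking argument of Peres [13] with the symmetrization of Minsky and Papert [14]. It needs no moment assumption.

*Proof.* Assume $k\ge1$. Put $T=n_k-n_0$ and $t_j=n_j-n_0+T\in[T,2T]$. Call the first $n_0-T$ vectors the base and the next $3T$ the pool. The base together with a uniform $t_j$-subset of the pool is a sample of size $n_j$.

Given the base and the pool, let $p_j$ be the probability that $P>0$ on this sample. Let $\mu(t)$ be the conditional mean of $P$ when the subset has size $t$. The mean of a product of $i$ distinct inclusion indicators is a polynomial of degree $i$ in $t$, so $\mu$ has degree at most $D$. The indicators $I_j=\mathbf 1\{\mu(t_j)>0\}$ therefore satisfy
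$$
\sum_{j=1}^k|I_j-I_{j-1}|\le D,\tag{8}
$$
as is seen by counting the roots of $\mu$ minus a small positive constant.

We next show that $p_j$ is usually near $0$ or $1$. Put $\bar p_j=\mathbb E[p_j\mid\text{base}]$. By concavity,
$$
\mathbb E\min(p_j,1-p_j)\le2\,\mathbb E\bar p_j(1-\bar p_j).
$$
The right side is the probability that resampling $t_j$ of the $n_j$ vectors changes $\mathbf 1\{P>0\}$. Form $m=\lfloor n_j/t_j\rfloor\ge1/(4\epsilon_D)$ disjoint blocks of size $t_j$ and draw two independent versions of each. Given all the vectors, $P$ has degree at most $D$ in the $m$ bits that select the versions. Flipping a bit resamples a block, so (A) gives
$$
\mathbb E\min(p_j,1-p_j)\le C^D(4\epsilon_D)^{1/(4D+6)}.\tag{9}
$$

For a nonzero centered polynomial $f$ as in (B), Hölder's inequality gives $\|f\|_1\ge C^{-2D}\|f\|_2$. Also $\|f\|_1/2=\mathbb Ef_+\le\|f\|_2\Pr(f>0)^{1/2}$. Hence, given the base and the pool, each of the events $P\ge\mu(t_j)$ and $P\le\mu(t_j)$ has probability at least $c_D=C^{-4D}/4$.

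Thus $p_j>1-c_D$ implies $I_j=1$, and $p_j<c_D$ implies $I_j=0$. In all cases $|I_j-p_j|\le\min(p_j,1-p_j)/c_D$. By (9), $\mathbb E|I_j-p_j|\le1/24$ when $C'$ is large enough. Consecutive values of $\mathbb Ep_j$ differ by at least $1/3$, so $\mathbb E|I_j-I_{j-1}|\ge1/4$. Taking expectations in (8) gives $k\le4D$. ∎

**Corollary 5.2.** *For every design, noise level and $N\ge d$, there are at most $12d$ reversals in $[N,(1+\epsilon_{3d})N]$ and at most $e^{O(d^2)}\log N$ reversals in $[d,N]$.*

*Proof.* By (2) and Cramer's rule, $\det(S)\det(S_Z)^2(R_O-R_A)$ is a polynomial in $S$ of degree at most $d+2r\le3d$. Apply Theorem 5.1 with $\xi_i=X_iX_i^\top$, and cover $[d,N]$ by windows of ratio $1+\epsilon_{3d}$. ∎

The same argument, with degree at most $4d$, applies to any two heads from [1, Thm. 4.3] with fixed representations and fixed teacher weights.

### 5.2 Matching constructions

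Two discarded features allow a single regression coefficient to decide the comparison. Consider a law on finitely many *main types* $(z,w)\in\mathbb R^r\times\mathbb R$ and on *auxiliary types* indexed by $r+1,\dots,d$. In a sample of size $n$, let $f_n$ be the last coefficient in the regression of $w$ on $z$ over the main observations. Let $K_n$ count auxiliary type $r+2$. Call the sample *regular* if this regression has full rank and every auxiliary type occurs.

**Lemma 5.3.** *Let $d\ge r+2$ and $\zeta>0$. Suppose that at each of finitely many sizes, with probability greater than $2/3$, the sample is regular and $\zeta f_n^2K_n$ is below $1/M$ or above $M$, as prescribed. Then for $B=1$, some $\sigma>0$ and some design, $R_A/R_O$ satisfies the same inequality at each size with probability greater than $2/3$.*

*Proof.* For a main type set $V=(z_1,\dots,z_{r-1},\kappa z_r,w,0,\dots,0)$. For auxiliary type $j$ set $V=\mathbf e_j$, except that type $r+2$ has $V=\sqrt\zeta\,\kappa^2\mathbf e_{r+2}$. Take $\sigma=\kappa$ and let $\kappa\to0$.

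On a regular sample, $\operatorname{tr}S_Z^{-1}=O(\kappa^{-2})$, $\kappa^2\|F\|^2\to f_n^2$ and $Q_{11}\ge1$. Equations (2) and (3) give
$$
\kappa^2R_A\to f_n^2,\qquad \kappa^2R_O\to\frac1{\zeta K_n}.
$$
There are finitely many possible samples, so one small $\kappa$ preserves all the inequalities. Multiplying $V$ and $\sigma$ by a common small constant leaves (2) unchanged and makes Lemma 4.1 applicable. ∎

**Theorem 5.4 (Attainment of both orders).** *Let $d\ge r+2$ and $M\ge2$. Each of the following occurs for some design and noise level, with every win by a factor $M$.*

*(i) The winner alternates at the sizes $n_j=100^j\lceil2d\log(10d)\rceil$, $0\le j\le k$, for any given $k$.*

*(ii) Given $1\le t_1<\dots<t_k<2$, a nonempty set $\mathcal S$ of at most $r/3$ of these numbers and any sufficiently large $N$, the compressed model wins at $\lfloor t_jN\rfloor$ when $t_j\in\mathcal S$ and the full model wins there otherwise.*

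*Proof.* Put $p=1/(2d)$. In both parts each auxiliary type has probability $p$, and unused probability is given to the main type $(0,0)$.

(i) For $i<r$, give $(\mathbf e_i,0)$ probability $p$. For $0\le j\le k$, give the level-$j$ type $(L^j\mathbf e_r,\ L^j\mathbf 1\{j\text{ odd}\})$ probability $3/n_j$. At size $n_j$, the sample is regular and its highest level is $j$, except with probability at most
$$
de^{-pn_0}+e^{-3}+3/99<1/3 .
$$
On this event $f_{n_j}\to\mathbf 1\{j\text{ odd}\}$ as $L\to\infty$. Lemma 5.3 applies with $\zeta=2M$.

(ii) Choose $\theta_1,\dots,\theta_r\in\mathcal S$ so that each element occurs at least three times. Regard $w$ as coordinate $0$. For $1\le j\le r$, introduce two main types:

- $\mathbf e_j+\eta\,\mathbf e_{j-1}$, with probability $p$ and count $C_j$;
- $\mathbf e_j-\eta\,p\theta_jN\mathbf e_{j-1}$, with probability $1/(\theta_jN)$ and count $C_j'$.

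The Gram matrix of coordinates $0,\dots,r$ is tridiagonal. For $j\ge1$, its $(j,j-1)$ entry is $\eta(C_j-p\theta_jNC_j')$ and its $(j,j)$ entry is $C_j+C_j'+O(\eta^2)$. By Cramer's rule, $f_n$ is, up to sign, the product of the subdiagonal entries divided by the determinant of the $z$ block. At fixed $N$, on samples with all $C_j>0$,
$$
\eta^{-r}|f_n|\to J_n=\prod_{j=1}^r\frac{|C_j-p\theta_jNC_j'|}{C_j+C_j'}\qquad(\eta\to0).
$$
Now let $N\to\infty$ with $n=\lfloor tN\rfloor$. All types of probability $p$ occur with probability tending to one, and
$$
\frac{J_n^2K_n}{N}\to pt\prod_{j=1}^r\Big(1-\frac{\theta_jP_j}{t}\Big)^2
$$
in law, where the $P_j$ are independent Poisson variables with means $t/\theta_j$.

If $t\in\mathcal S$, the limit is zero with probability at least $1-(1-e^{-1})^3>0.74$. If $t$ is one of the other $t_i$, no ratio $t/\theta_j$ is an integer, so the limit is bounded below by a constant $a>0$. For large $N$, and then small $\eta$, Lemma 5.3 applies with $\zeta=2M/(aN\eta^{2r})$. ∎

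Part (i) gives order $\log N$ reversals up to $N$ for every fixed $d\ge r+2$. Part (ii) with $r=d-2$ gives $2\lfloor(d-2)/3\rfloor$ reversals in a window of arbitrarily small relative width. Both orders in Corollary 5.2 are therefore attained. Part (ii) also shows that (6) cannot hold without a term that depends on the noise level.

## 6. Scope and limitations

The constructions are worst cases. Those of Sections 4 and 5 use widely separated magnitudes and a rare component that carries much of the variance, and the risks of both models can be far above their Gaussian values. They show that the second moments entering (1) do not determine the shape of the comparison. They do not show that repeated reversals are common in applications, and they leave open whether log-concave designs have a single crossover.

The winning probabilities refer to each sample size separately. The order $\sqrt d$ in Corollary 4.5 is matched only when $r$ is proportional to $d$. The coefficient of $\log N$ is located only between an absolute constant and $e^{O(d^2)}$. All constructions concern unregularized least squares on a representation chosen before sampling.

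## 7. Conclusion

The teacher crossover of Sudjianto and Burakov is unique for every design, whereas their compression crossover is not. In expectation, compression can be better on any finite set of admissible sample sizes. On most samples, the winner can change order $\sqrt d$ times near the Gaussian threshold, and this order is the largest possible.

The results suggest three checks when a fixed representation is compared with a full model.

1. *Small samples.* For every design, compression has lower risk with probability at least $1-nB/\sigma^2$. Using the larger Gaussian threshold requires assumptions beyond the covariance.
2. *Averages.* Mean risks and winning frequencies should both be reported, since the former can cross arbitrarily often while the latter are monotone.
3. *Extrapolation.* When at least two features are discarded, a win for the full model at one sample size does not establish that it wins at larger ones.
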